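# CALIBRATION AND MERGING UNDER PARTIAL MONITORING

Claude

*Autonomous unpublished manuscript*

**Abstract**

A forecaster faces a finite-state stochastic process. At each date he is told some facts and asked about some events. He may learn outcomes late or never, he may forget, and his forecasts may overlap. The equivalence between calibration and merging can then fail in both directions.

We attach to every such monitoring structure a combinatorial number, its *width*, which is one in the classical case. Finite width gives an exponential bound on the calibration error of correct forecasts, uniformly over all processes, and thereby restores the equivalence. Finite width is also necessary for this bound if the forecaster predicts the next state, or never forgets, or may receive private signals. For a forecaster who may receive private signals and who eventually recalls whatever he once knew, we determine exactly when the equivalence itself holds.

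## 1. Introduction

A track record is useful only if it distinguishes accurate forecasts from inaccurate ones. Kalai, Lehrer and Smorodinsky (1996), henceforth KLS, building on Dawid (1982, 1985), show that it does so when the forecaster sees the whole past and predicts the next state. His forecasts pass all checking rules if and only if they merge to the true conditional probabilities.

In their concluding remarks, KLS point out that economic forecasters see only part of the past and address only part of the future. They ask for a theory of calibration and merging under such partial monitoring. Three questions arise: (1) When are correct forecasts calibrated? (2) When does a finite record show this reliably? (3) When is calibration still equivalent to merging?

The classical answers rest on the fact that the errors of a correct forecast are martingale differences. This is lost as soon as the forecaster does not know his earlier errors. The consequences are serious. If a single past state is hidden at each date, the correct forecast can fail a check while an incorrect one passes every check (Example 2).

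We allow the information and the question at each date to be arbitrary partitions determined in finite time, and we place no restriction on the process. The results are summarized below.

$$
\begin{array}{ccc}
\text{finite width}&\Longleftrightarrow&\text{exponential bound for correct forecasts}\\
\Downarrow&&\Downarrow\\
\text{countable covering condition}&\overset{*}{\Longleftrightarrow}&\text{calibration is equivalent to merging}\\
&&\Downarrow\\
&&\text{absolute continuity implies merging}
\end{array}
$$

The two implications from right to left allow the forecaster to receive private signals, which he remembers. Neither needs the signals if he never forgets, and the upper one does not need them if he predicts the next state. The starred implication from left to right assumes that he eventually recalls whatever he once knew. The remaining implications hold without qualification.

The main step is the top line, Theorem 1. It is a large deviation bound that uses no filtration, independence or mixing assumption.

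### Overlapping and Delayed Forecasts

Errors of overlapping forecasts are correlated (Hansen and Hodrick (1980)). When the overlap is bounded, one can split the dates into finitely many classes and apply a martingale inequality to each. Such splitting goes back to Hoeffding (1963); see Janson (2004) for dependency graphs. Garrabrant, Soares and Taylor (2016) observe that with unbounded delays a correct forecaster can have a poor average score. Our Example 1 uses the same repeated-coin device.

Theorem 1 covers bounded overlap, but it does not require the dates to split into classes with perfect recall.

### Convergence without a Filtration

Conditional expectations along non-nested information can fail to converge (Dieudonné (1950)), and Example 2 is of this type. Krickeberg (1956) and Talagrand (1986) study covering conditions that restore convergence under a given measure.

The closest analogue of our results is the theorem of Preiss (1983). It characterizes, by a countable decomposition, the complete separable metric spaces in which the differentiation theorem of Besicovitch (1945) holds for every measure. Our fans, our greedy covering arguments and the form of Theorem 3 are adapted from that theory. Calibration requires something more, namely cancellation among errors that do not tend to zero. Lemma 1 supplies it.

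### Learning and Self-Calibration

Foster and Vohra (1998), Lehrer (2001), and Sandroni, Smorodinsky and Vohra (2003) construct calibrated forecasts without knowledge of the process. Pomatto, Al-Najjar and Sandroni (2014) relate merging to testing, and Noguchi (2015) characterizes the sets of processes with which one forecast can merge. In these papers the past is observed. Perchet (2011) uses calibration to obtain no regret under partial monitoring, by forecasting signals that the player observes and remembers.

Theorem 2 extends to all structures of finite width both the existence of forecasts that pass countably many fixed rules and the principle of Blackwell and Dubins (1962) that absolute continuity implies merging.

## 2. Monitoring and Forecasting Rules

Let $\Omega$ be a finite set of states. A *path* is an element of $\Omega^\infty$, and $\mu$ denotes a probability distribution on paths. Every partition below is finite and is determined by finitely many initial states.

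**Definition 1:** A *monitoring structure* $M$ is a sequence of pairs of partitions $(\mathcal G_t,\mathcal H_t)$, $t=1,2,\ldots$, in which $\mathcal H_t$ refines $\mathcal G_t$. The cells containing the path $y$ are denoted $G_t(y)$ and $H_t(y)$.

At date $t$ the forecaster is told $G_t(y)$ and asked about $H_t(y)$. We single out three properties that a structure may have.

- It *asks about the next state* if $\mathcal G_t$ is determined by the first $t$ states and $\mathcal H_t$ adds a partition of the possible states in period $t+1$.
- It *never forgets* if $\mathcal G_{t+1}$ refines $\mathcal G_t$ for all $t$.
- It has *eventual recall* if, for each $s$, $\mathcal G_t$ refines $\mathcal G_s$ for all sufficiently large $t$.

None of these requires that the forecaster ever learn the answer to a question.

We write $M^+$ for $M$ *with private signals*. Each period carries an additional bit, and both partitions at date $t$ are refined by the first $t$ bits. A distribution for $M^+$ is any joint distribution of states and bits.

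**Definition 2:** A *forecasting rule* $p$ assigns to each date $t$ and each $G\in\mathcal G_t$ a probability distribution $p_t(\cdot\,|\,G)$ on the cells of $\mathcal H_t$ inside $G$. The *$\mu$-forecast* is given by $p_t(\cdot\,|\,G)=\mu(\cdot\,|\,G)$, and is arbitrary when $\mu(G)=0$.

## 3. Checking Rules and Calibration

**Definition 3:** A *checking rule* selects, for each $t$, some cells $G\in\mathcal G_t$. For each selected cell it names an event $D_t(G)\subset G$ that is a union of cells of $\mathcal H_t$.

Let $C_t(y)=1$ if $G_t(y)$ is selected, and $C_t(y)=0$ otherwise. The number of checks and the cumulative error are

$$
N_T(y)=\sum_{t\le T}C_t(y),\qquad
S_T(y)=\sum_{t\le T}C_t(y)\big[1_{D_t}(y)-p_t(D_t\,|\,G_t(y))\big],
$$

where $D_t=D_t(G_t(y))$.

**Definition 4:** The forecast $p$ *passes* the rule if $S_T/N_T\to0$ at $\mu$-almost every path with $N_T\to\infty$. It is *calibrated* with $\mu$ if it passes every rule. It is *weakly calibrated* if it passes every rule for which $\liminf N_T/T>0$ almost surely.

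With full observation of the past and questions about the next state, these are the definitions of KLS. The following examples show what can go wrong otherwise.

**Example 1:** A fair coin is tossed and the past is fully observed. At every date $t$ with $n!\le t<(n+1)!$, check the event that toss $(n+1)!$ is heads. The correct forecast is always $1/2$, but $|S_T|/N_T\to1/2$ along $T=(n+1)!-1$.

In particular, Theorem 2 of the KLS discussion paper, on strong merging and strong calibration, needs a restriction on overlapping checks.

**Example 2:** Let $\Omega=\{0,1\}$. The process consists of independent blocks. Block $n$ begins with $k=2^n$ bits, drawn uniformly from the $k+1$ strings containing at most one 1. The same $k$ bits are then repeated in order. Just before the $j$th bit is repeated, the forecaster is shown the entire past except the original $j$th bit of this block, and is asked about the next state. No other questions are asked.

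If he sees a 1 in the block, the correct probability of a 1 is zero. Otherwise it is $1/2$. Almost surely only finitely many blocks consist entirely of zeros. Hence in every late block the correct forecast is $1/2$ exactly once, and on that occasion a 1 occurs.

The correct forecast is therefore not calibrated. The forecast that replaces $1/2$ by $1$ makes only finitely many errors, so it is calibrated, although it is inaccurate infinitely often.

### 3.1 Width

**Definition 5:** An *antichain* of length $k$ consists of a path $y$, called the *center*, dates $t_1<\cdots<t_k$, and *witnesses*

$$
x_j\in G_{t_j}(y)\setminus\big(H_{t_1}(y)\cup\cdots\cup H_{t_j}(y)\big),\qquad j=1,\ldots,k.
$$

The *width* of a set of paths is the supremum of the lengths of antichains whose center and witnesses lie in that set. The width of $M$ is the width of $\Omega^\infty$.

Thus at date $t_j$ the forecaster entertains an alternative answer, supported by a path that the full record of any one of the dates $t_1,\ldots,t_{j-1}$ would have excluded.

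In the short-run model of KLS the width is one. If the past is observed and the question concerns the next $h$ states, it is at most $h$. Interleaving finitely many structures of finite width gives a structure of finite width.

The structures $M$ and $M^+$ have the same width. Indeed, in $M^+$ the witness $x_j$ shares the signals of the center through date $t_j$, so only its states can exclude it from the cells in Definition 5.

**Example 3:** Let $\Omega=\{0,1\}$, and group the periods into years of arbitrary lengths. The forecaster predicts the next state. He sees all previous years, and the current year so far with its first 1 overwritten by 0. He also sees the true current state, which he then forgets.

Two paths in one cell of $\mathcal G_t$ differ in at most two of the first $t$ periods. They lie in different cells of $\mathcal H_s$ for at most four dates $s<t$. So the width is at most five, however long the years are.

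We will distinguish two kinds of antichain.

**Definition 6:** Two paths *clash* at $t$ if they lie in the same cell of $\mathcal G_t$ and in different cells of $\mathcal H_t$. A *fan* is an antichain in which $x_j\notin G_{t_i}(y)$ whenever $i<j$.

Two paths that clash at $k$ dates form an antichain of length $k$ with a single repeated witness. Conversely:

> **(F)** If each witness of an antichain of length $k$ clashes with the center at most $e$ times, the antichain contains a fan of length at least $k/e$.

To see this, note that $x_j\in G_{t_i}(y)$ with $i<j$ is a clash. Keep the last date, delete the at most $e-1$ earlier dates at which its witness clashes with $y$, and continue backwards.

## 4. The Calibration of Correct Forecasts

**Theorem 1:** (a) For every $w\ge1$ and $\varepsilon>0$ there are $C,c>0$ with the following property. In any monitoring structure, if $\mu$ is carried by a Borel set of width at most $w$, then under every checking rule the $\mu$-forecast satisfies

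$$
\mu\{\text{for some }T,\ N_T\ge n\text{ and }|S_T|\ge\varepsilon N_T\}\le Ce^{-cn}\qquad(n\ge1).\tag{1}
$$

(b) Suppose $M$ has infinite width. For every $n$ there are a distribution and a checking rule in $M^+$ for which the left side of (1), with $\varepsilon=1/2$, is at least $1/(n+1)$. If $M$ asks about the next state or never forgets, the same holds in $M$ itself.

The proof of (a) has two stages. We first prove a weak law, by simulating a forecaster who remembers a sparse random sample of the checks. Pairs of paths that he cannot distinguish are controlled by a potential function. Pairs that he can distinguish admit only shorter antichains, which permits an induction. We then use the uniformity of the weak law over all measures to make it exponential.

It is convenient to work with finite objects. A *system* is a finite set $X$ together with a finite sequence of *trials* $s=1,2,\ldots$. Trial $s$ has two disjoint *sides* $D_s,E_s\subset X$, and we put $I_s=D_s\cup E_s$. Sides of different trials are regarded as distinct objects.

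An antichain in a system consists of a center $y$, trials $s_1<\cdots<s_k$ containing $y$, and witnesses $x_j\in I_{s_j}$ such that $x_j$ is not on $y$'s side in any of $s_1,\ldots,s_j$. Width is defined accordingly. For measures $\alpha,\beta$ on $X$, put

$$
[\alpha,\beta]_s=\alpha(D_s)\beta(E_s)-\alpha(E_s)\beta(D_s).
$$

Throughout, $0/0=0$.

**Lemma 1:** For each $w$ there is a function $\delta(N)\to0$ with the following property. Suppose a system has width at most $w$ and each point lies in at most $N$ trials. If $\mu$ is a probability on $X$ and $\alpha,\beta\le\mu$, then

$$
\sum_s\frac{|[\alpha,\beta]_s|}{\mu(I_s)}\le N\delta(N).
$$

**Proof:** We prove a stronger statement. A *configuration of type $(k,l)$* consists of:

- a system in which each point lies in at most $N$ trials, and a probability $\mu$;
- sets $Y,W\subset X$, carrying measures $\alpha\le\mu$ and $\beta\le\mu$ respectively;
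- intervals of trials, possibly empty, $L(y)$ for $y\in Y$ and $L'(x)$ for $x\in W$.

We require that every antichain with center $y\in Y$, trials in $L(y)$ and witnesses in $W$ have length at most $k$. Likewise, every antichain with center $x\in W$, trials in $L'(x)$ and witnesses in $Y$ must have length at most $l$.

Let $\alpha_s$ be the restriction of $\alpha$ to $\{y:s\in L(y)\}$, and define $\beta_s$ using $L'$. Let $\delta_q(N)$ be the supremum of

$$
\frac1N\sum_s\frac{|[\alpha_s,\beta_s]_s|}{\mu(I_s)}
$$

over configurations with $k+l\le q$. We show by induction on $q$ that $\delta_q(N)\to0$. The lemma is the case $q=2w$, $Y=W=X$, with all intervals full.

If $k=0$ or $l=0$, the sum vanishes. So let $k,l\ge1$. After exchanging the names of sides where necessary, the sum equals $\sum_{s,y,x}\kappa_s(y,x)$, where

$$
\kappa_s(y,x)=\frac{\alpha_s(y)\beta_s(x)}{\mu(I_s)}\big(1_{D_s}(y)1_{E_s}(x)-1_{E_s}(y)1_{D_s}(x)\big).
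$$

We have

$$
\sum_x|\kappa_s(y,x)|\le\mu(y)\,1\{y\in I_s,\ s\in L(y)\},\tag{2}
$$

and symmetrically for the sum over $y$. In particular $\sum_{s,y,x}|\kappa_s(y,x)|\le N$.

*Step 1: Removing degenerate trials.* Consider the trials that have a side disjoint from $W$. If $\kappa_s(y,x)\ne0$ in such a trial, that side is the side of $y$. For fixed $y$, the trials of this kind with $\kappa_s(y,\cdot)\not\equiv0$ therefore form an antichain with witnesses in $W$. By (2), these trials contribute at most $k$ in total. Similarly, trials with a side disjoint from $Y$ contribute at most $l$.

Delete both kinds. From now on, every side meets both $Y$ and $W$.

*Step 2: A random memory.* Fix an integer $m\ge2$, and let $N\ge m^3$. Independently for each trial, declare it *noted* with probability $m^3/N$. Declare each noted trial a *reset* with probability $1/m^2$.

Let $J(y)$ be the set of sides of noted trials that contain $y$. The *record* $R_s(y)\subset J(y)$ consists of the sides that belong to trials before $s$, beginning with the last reset before $s$ that contains $y$. If there is no such reset, the record begins at the start.

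Partition $X$ into classes according to the value of $R_s$. At a noted trial, each class $B$ splits into $B\setminus I_s$, $B\cap D_s$ and $B\cap E_s$. At a reset, the pieces inside $D_s$ are then united, as are those inside $E_s$. Nothing else changes the partition.

*Step 3: Pairs with equal records.* Their contribution at trial $s$ is at most

$$
U_s=\sum_B\frac{\big|[\alpha_s|_B,\beta_s|_B]_s\big|}{\mu(I_s)},
$$

where $B$ runs over the classes just before $s$.

Let $\phi(a,b)=ab/(a+b)$. This function is nondecreasing and 1-Lipschitz in each variable. With $v_i=a_i+b_i$, it satisfies

$$
\phi(a_1+a_2,b_1+b_2)-\phi(a_1,b_1)-\phi(a_2,b_2)=\frac{(a_1b_2-a_2b_1)^2}{v_1v_2(v_1+v_2)}.\tag{3}
$$

Follow the potential $\sum_B\phi(\alpha_s(B),\beta_s(B))$, starting from $\alpha_0=\beta_0=0$. Each point enters each of the two measures at most once, so changes in the measures raise the potential by at most $2$ in total. Uniting pieces at a reset raises it by at most $\mu(I_s)$. Splitting never raises it.

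At a noted trial, first split off $B\setminus I_s$, and let $g_{s,B}$ be the drop caused by then splitting $B\cap I_s$. The potential stays nonnegative, and each trial is a reset with probability $m/N$. Hence

$$
\mathbb E\sum_{s\text{ noted}}\sum_B g_{s,B}\le2+m\le2m.
$$

For this split, the denominator in (3) is at most $2\mu(B\cap I_s)^3$. Thus, at a noted trial,

$$
U_s\le\sum_B\sqrt{2g_{s,B}\,\mu(B\cap I_s)}.
$$

Since $\mathbb E\sum_{s\text{ noted}}\mu(I_s)\le m^3$, the Cauchy–Schwarz inequality gives $\mathbb E\sum_{s\text{ noted}}U_s\le2m^2$. The variable $U_s$ is independent of whether $s$ is noted. Therefore

$$
\mathbb E\sum_sU_s\le 2N/m.
$$

*Step 4: Preparing the other pairs.* Put $r=m^4$. Call $y\in Y$ *ready* at $s\in L(y)$ if $|J(y)|\le r$ and $y$ lies in some reset that belongs to $L(y)$ and precedes $s$. Define readiness of $x\in W$ using $L'$.

Among the trials of $L(y)$ that contain $y$, the expected number up to and including the first reset is at most $N/m$. Also $\Pr(|J(y)|>r)\le1/m$. By (2), the terms in which $y$ or $x$ is not ready have expected total absolute value at most $4N/m$.

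For a ready pair, put

$$
d=|R_s(y)\setminus J(x)|,\qquad d'=|R_s(x)\setminus J(y)|.
$$

The two records are equal if and only if $d=d'=0$. Indeed, if $d=d'=0$, each point lies in the other's last reset. The last resets then coincide, and each record contains the other.

Put $\theta=1/m$. At a cost of at most $N/m$, we may replace the indicator of unequal records by $1-\theta^{d+d'}$.

*Step 5: Shortening the antichains.* Fix the noted trials and the resets. *Mark* each side of each noted trial independently with probability $1-\theta$. Let $u_s(y)$ indicate that no member of $R_s(y)$ is marked, and let $u(x)$ indicate that no member of $J(x)$ is marked. Define $u'_s$ and $u'$ in the same way from a second, independent marking. Since $\mathbb E[u_s(y)u(x)]=\theta^{|J(x)|+d}$,

$$
\begin{aligned}
1-\theta^{d+d'}={}&\theta^{-|J(x)|}\,\mathbb E\big[(1-u_s(y))\,u(x)\big]\\
&+\theta^{-|J(x)|-|J(y)|}\,\mathbb E\big[u_s(y)\,u(x)\,(1-u'_s(x))\,u'(y)\big].
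\end{aligned}\tag{4}
$$

Fix both markings. Each term in (4) is then a function of $(s,y)$ times a function of $(s,x)$. For ready points, each function takes values in $[0,m^r]$.

If $|J(y)|\le r$, the noted trials containing $y$ cut $L(y)$ into at most $r+1$ intervals, on each of which its record and readiness are constant. The same holds for $x$. Number these intervals, fix one number for $y$ and one for $x$, and absorb the two functions, each divided by $m^r$, into $\alpha$ and $\beta$. Give an empty interval to any point that is not ready or whose function vanishes. In this way each term of (4) yields at most $(r+1)^2$ configurations.

Consider a configuration arising from the first term. We may replace $W$ by $W'=W\cap\{u=1\}$. We claim that its type is then $(k-1,l)$.

Take an antichain with center $y$, trials in the new interval of $y$, and witnesses in $W'$. On that interval $y$ is ready and $u_s(y)=0$. Hence $y$ lies on a marked side of some trial $s_0\in L(y)$ that precedes the interval. No point of $W'$ lies on this side. By Step 1, the opposite side contains a point of $W$. Adding $s_0$, with that point as witness, gives an antichain one trial longer in the original configuration. This proves the bound $k-1$. The bound $l$ is inherited.

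Symmetrically, the second term yields configurations of type $(k,l-1)$, with $Y$ replaced by $Y\cap\{u'=1\}$.

Collecting the five steps, we obtain

$$
\delta_q(N)\le\frac qN+\frac7m+2(r+1)^2m^{2r}\delta_{q-1}(N).
$$

Let $N\to\infty$, and then $m\to\infty$. ■

Different points may lie in very different numbers of trials. The next two lemmas deal with this.

Given integers $\tau(y)\ge0$, call $y$ *live* at $s$ if $s\le\tau(y)$. A trial is *two-sided* if both sides contain live points. It is *one-sided* if exactly one does, and the other side is then called *dead*.

**Lemma 2:** Suppose the width is at most $w$, and each point lies in at most $N$ trials while it is live. Then every point lies in at most $w$ dead sides and in at most $wN$ two-sided trials.

**Proof:** Fix a point $x$ as center. In each trial under consideration, choose a live witness on the side opposite $x$. This witness was also live at all earlier trials, so it lies in no earlier dead side. This proves the first claim.

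The witness also lies in at most $N-1$ earlier trials. Keep the last two-sided trial containing $x$, delete the earlier ones that contain its witness, and continue backwards. At least a fraction $1/N$ of these trials are kept, and they form an antichain. ■

**Lemma 3:** For every $w$ and $\eta>0$ there is a $K$ such that, in every system of width at most $w$ and for all measures $\alpha,\beta$ with sum $\nu$,

$$
\sum_s\frac{|[\alpha,\beta]_s|}{\nu(I_s)}\le\eta\sum_s\nu(I_s)+K\nu(X).
$$

**Proof:** Let $f(y)$ be the number of trials containing $y$. Suppose first that $\alpha',\beta'\le\nu$, and that one of these two measures is carried by $\{f\le N\}$. Let the points of this set be live throughout, and all other points never live.

A one-sided trial contributes at most the $\nu$-measure of its dead side. By Lemma 2, we may apply Lemma 1 to the two-sided trials, with $wN$ in place of $N$. Hence

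$$
\sum_s\frac{|[\alpha',\beta']_s|}{\nu(I_s)}\le\gamma(N)\nu(X),\tag{5}
$$

where $\gamma(0)=0$ and $\gamma(N)=w+wN\delta(wN)=o(N)$.

Now put $X_0=X$. As long as $\nu(X_j)>0$, let $n_j$ be the least nonnegative integer for which $X_{j+1}=X_j\cap\{f>n_j\}$ has at most half the measure of $X_j$. The set $X_j^2\setminus X_{j+1}^2$ is the disjoint union of two rectangles, each with one factor inside $\{f\le n_j\}$. Apply (5) to each rectangle, in the system restricted to $X_j$. By bilinearity, and since $\nu(I_s)\ge\nu(I_s\cap X_j)$, the sum in the lemma is at most

$$
\sum_j2\gamma(n_j)\nu(X_j).
$$

For $i\ge1$, let $j$ be the first index with $n_j\ge i$, if there is one. Then

$$
\sum_{j':\,n_{j'}\ge i}\nu(X_{j'})\le2\nu(X_j)\le4\nu\{f\ge i\}.
$$

Summing over $i$ gives $\sum_jn_j\nu(X_j)\le4\sum_s\nu(I_s)$. Choose $K$ so that $2\gamma(N)\le\eta N/4+K/2$ for all $N$, and use $\sum_j\nu(X_j)\le2\nu(X)$. ■

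The last lemma localizes this bound to a measure of small mass.

**Lemma 4:** For every $w$ and $\eta>0$ there is a $K'$ with the following property. Consider a system of width at most $w$, measures $\alpha,\mu$, integers $\tau(y)$, and a number $\lambda>0$. Let $\alpha_s$ be the restriction of $\alpha$ to the points live at $s$. Let $\mathcal F$ be the set of trials satisfying

$$
\lambda\mu(I_s)\le\alpha_s(I_s)<2\lambda\mu(I_s),\qquad
[\alpha_s,\mu]_s\ge\eta\,\alpha_s(I_s)\mu(I_s).
$$

Then $\sum_{s\in\mathcal F}\alpha_s(I_s)\le K'\alpha(X)$.

**Proof:** Let $V=\bigcup_{s\in\mathcal F}E_s$. Go through $\mathcal F$ in order, and select $s$ if $E_s$ has a point outside all previously selected trials. The selected trials cover $V$. For each $y$, the selected trials with $y\in D_s$ form an antichain, so there are at most $w$ of them. Since $\alpha(D_s)\ge\eta\lambda\mu(I_s)$ for $s\in\mathcal F$, it follows that

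$$
\lambda\mu(V)\le(w/\eta)\,\alpha(X).
$$

Form a new system from the trials in $\mathcal F$, using two copies of $X$. A point in the first copy is removed from all trials after its time $\tau$. The second copy is unchanged. The width is still at most $w$, because a witness present in a trial has not been removed from any earlier one.

Put $\alpha$ on the first copy and $\beta=\lambda\mu|_V$ on the second, and let $\nu$ be their sum. In the new system, trial $s$ has $\nu$-measure at most $2\alpha_s(I_s)$. Since $E_s\subset V$, its bracket satisfies

$$
[\alpha_s,\beta]_s\ge\lambda[\alpha_s,\mu]_s\ge\frac\eta2\,\alpha_s(I_s)^2.
$$

Lemma 3, applied with $\eta/16$, now gives

$$
\frac\eta4\sum_{s\in\mathcal F}\alpha_s(I_s)\le\frac\eta8\sum_{s\in\mathcal F}\alpha_s(I_s)+K\Big(1+\frac w\eta\Big)\alpha(X).\qquad■
$$

**Proof of Theorem 1:** (a) We may assume $\varepsilon\le1$. Fix a horizon $T_0$. Let $X$ consist of the cells of $\mathcal H_1\vee\cdots\vee\mathcal H_{T_0}$ that meet the given set of width at most $w$. Each cell $G$ selected at a date $t\le T_0$ is a trial, with first side $D_t(G)$ and second side $G\setminus D_t(G)$. Order the trials by date. Trials of the same date are disjoint, so the system has width at most $w$.

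Fix $N\ge1$. Let $Z$ be the event that $N_T=N$ and $S_T\ge\varepsilon N$ for some $T\le T_0$, and suppose $z=\mu(Z)>0$. For $y\in Z$, let $\tau(y)$ be the $N$th trial containing $y$. Put $\tau=0$ elsewhere. Let $\alpha=\mu|_Z$, define $\alpha_s$ as in Lemma 4, and put

$$
b_s=\frac{[\alpha_s,\mu]_s}{\mu(I_s)}=\alpha_s(D_s)-\alpha_s(I_s)\,\mu(D_s\,|\,I_s).
$$

Then

$$
\sum_sb_s\ge\varepsilon Nz,\qquad b_s\le\alpha_s(I_s),\qquad\sum_s\alpha_s(I_s)=Nz.
$$

Set $\lambda_0=\varepsilon z/(8w)$, and consider three groups of trials.

- Trials with $b_s\le(\varepsilon/4)\alpha_s(I_s)$ contribute at most $\varepsilon Nz/4$.
- Among the others, consider those with $\alpha_s(I_s)<\lambda_0\mu(I_s)$. A one-sided trial contributes at most $\lambda_0$ times the measure of its dead side. A two-sided trial contributes at most $\lambda_0\mu(I_s)$. By Lemma 2, the total is at most $\lambda_0(w+wN)\le\varepsilon Nz/4$.
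- For the remaining trials, $\alpha_s(I_s)/\mu(I_s)$ lies in one of at most $1+\log_2(1/\lambda_0)$ ranges $[\lambda,2\lambda)$. By Lemma 4 with $\eta=\varepsilon/4$, each range contributes at most $K'z$.

It follows that $\varepsilon N/2\le K'\big(1+\log_2(1/\lambda_0)\big)$, that is,

$$
z\le\frac{16w}{\varepsilon}\,2^{-\varepsilon N/(2K')}.
$$

Negative errors are handled by exchanging the sides. Letting $T_0\to\infty$ and summing over $N\ge n$ gives (1).

(b) Suppose two paths $x,y$ clash at $n$ dates. Give each probability $1/2$, and at these dates check $H_t(y)$ in $G_t(y)$. At $y$ there are $n$ errors of $1/2$, as required.

Suppose instead that no two paths clash at $n$ dates. By (F), there are arbitrarily long fans. This is impossible if $M$ never forgets, so that case is complete.

In general, take a fan of length $n$, and give probability $1/(n+1)$ to each of $y,x_1,\ldots,x_n$. In $M^+$, give $x_j$ the signal 1 in period $t_j+1$, and let all other signals be 0. Of these $n+1$ paths, only $y$ and $x_j$ lie in the information cell of $y$ at date $t_j$. Checking $H_{t_j}(y)$ in these cells gives $n$ errors of $1/2$ at $y$.

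If $M$ asks about the next state, signals can be avoided. Take an antichain of length $2n^2$. For all $i>j$, replace the state of $x_j$ in period $t_i+1$ by that of $x_i$. The modified $x_j$ still lies in $G_{t_j}(y)$, and it now lies outside every $H_{t_i}(y)$. It therefore lies in fewer than $n$ of the cells $G_{t_i}(y)$.

Join distinct indices $i$ and $j$ if $x_j\in G_{t_i}(y)$ or $x_i\in G_{t_j}(y)$. This graph has average degree less than $2n-1$, so by Turán's theorem it has an independent set of size $n$. Use the corresponding dates and witnesses as before. ■

## 5. Merging and Calibration

Let $d_t(y)$ be the total variation distance between $p_t(\cdot\,|\,G_t(y))$ and $\mu(\cdot\,|\,G_t(y))$, as distributions on the cells of $\mathcal H_t$.

**Definition 7:** The forecast $p$ *merges* to $\mu$ if $d_t\to0$ almost surely. It *weakly merges* if $T^{-1}\sum_{t\le T}d_t\to0$ almost surely. A structure is *sound* if, for all $p$ and $\mu$, $p$ merges to $\mu$ exactly when it is calibrated with $\mu$.

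The next lemma isolates the part of the argument of Dawid and KLS that does not use martingales.

**Lemma 5:** A structure is sound if and only if, for every $\mu$, the $\mu$-forecast is calibrated with $\mu$. In a sound structure, weak merging is equivalent to weak calibration, and the $\tilde\mu$-forecast merges to $\mu$ whenever $\mu\ll\tilde\mu$.

**Proof:** The $\mu$-forecast merges to $\mu$, so soundness makes it calibrated. Conversely, suppose that correct forecasts are calibrated.

Under any rule, the cumulative errors of $p$ and of the $\mu$-forecast differ by at most $\sum_{t\le T}C_td_t$. Hence merging implies calibration, and weak merging implies weak calibration.

For the reverse implications, let $D_t$ be the event on which the true probability exceeds the forecast by $d_t$. The two cumulative errors then differ by exactly $\sum_{t\le T}C_td_t$. If $p$ does not merge, then for some $d>0$ it fails the rule that checks whenever $d_t>d$. If $p$ does not weakly merge, it fails the rule that always checks.

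Finally, the $\tilde\mu$-forecast passes each rule $\tilde\mu$-almost surely. If $\mu\ll\tilde\mu$, it does so $\mu$-almost surely, and hence merges to $\mu$. ■

**Theorem 2:** Every structure of finite width is sound. Moreover, in such a structure, for any countable family of checking rules fixed in advance there is a forecasting rule that passes all of them at every path.

**Proof:** Soundness follows from Theorem 1 and Lemma 5.

For the second claim we use the minimax argument familiar from the testing literature (see Sandroni (2003)). For the $i$th rule and $j\ge1$, put

$$
F_{ijT}(p,y)=\max_{t\le T}\big(|S^i_t|-N^i_t/j\big)^+.
$$

If $F_{ijT}\ge n\ge1$, the event in (1) occurs with $\varepsilon=1/j$. Hence there are constants $K_j$ such that, for all $\mu$, $i$ and $T$, the $\mu$-forecast satisfies $\mathbb E_\mu F_{ijT}\le K_j$. Let

$$
F_T=\sum_{i,j\le T}2^{-i-j}F_{ijT}/K_j.
$$

This function is convex and continuous in $p$, and it depends on finitely many states of $y$. For every $\mu$, some $p$ gives it expectation at most one. By the minimax theorem, some $p$ satisfies $F_T(p,y)\le1$ for all $y$.

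These sets of forecasts are compact and decrease with $T$, so they have a common member. It satisfies $|S^i_t|\le N^i_t/j+2^{i+j}K_j$ for all $i,j,t$, at every path. ■

Soundness is an asymptotic property, so it does not require one bound over all paths. The exact condition allows a countable decomposition.

**Definition 8:** A set $B$ of paths is *tame* if there are finite bounds on

- the number of clashes between two paths of $B$, and
- the length of fans whose witnesses lie in $B$, the center being arbitrary.

By (F), a tame set has finite width. The closure of a tame set is tame, since all cells are open and closed.

**Theorem 3:** Consider the condition

> **(T)** No two paths clash infinitely often, and $\Omega^\infty$ is a countable union of tame sets.

(a) If $M$ has eventual recall and satisfies (T), then $M$ and $M^+$ are sound.

(b) If $M$ violates (T), then $M^+$ is not sound. If in addition $M$ never forgets, there is a distribution in $M$ with which no forecasting rule is calibrated.

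Thus, under eventual recall, $M^+$ is sound if and only if (T) holds. If $M$ never forgets, $M$ itself is sound if and only if (T) holds.

**Proof:** (a) The hypotheses pass from $M$ to $M^+$, since clashes and fans in $M^+$ project to clashes and fans in $M$. So it suffices to treat $M$. Let $B_1,B_2,\ldots$ be closed tame sets covering $\Omega^\infty$. Let $e_i(x)$ be the supremum, over $y\in B_i$, of the number of clashes between $x$ and $y$. This function is lower semicontinuous.

We first show that $e_i(x)$ is finite. Suppose some $x'\in B_i$ lies in $G_t(x)$ for every $t$. Then each clash of $x$ with $y\in B_i$ is a clash of $x$ with $x'$ or of $x'$ with $y$. The first number is finite and the second is bounded. If there is no such $x'$, compactness gives an $s$ with $B_i\cap G_1(x)\cap\cdots\cap G_s(x)=\emptyset$. By eventual recall, $B_i\cap G_t(x)=\emptyset$ for all large $t$.

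Fix $\mu$, a checking rule, and $\eta>0$. For suitable $m$ and $e$, the set

$$
A=\{x\in B_1\cup\cdots\cup B_m:\ e_i(x)\le e\text{ for all }i\le m\}
$$

has probability greater than $1-\eta$. It is tame, so Theorem 1 applies to $\mu(\cdot\,|\,A)$.

Next we bound the influence of paths outside $A$. Fix $i$ and an integer $h\ge1$. Let $V$ be the set of $x\in B_i$ for which, at some date,

$$
\mu\big((G_t(x)\setminus H_t(x))\setminus A\big)>\mu(G_t(x))/h.\tag{6}
$$

Go through the dates in order. Select a cell $G\in\mathcal G_t$ if it contains a point $x_G\in B_i$ that satisfies (6) at $t$ and lies in no previously selected cell. The selected cells cover $V$. For any path $y$, the selected cells at which $y$ clashes with $x_G$ form a fan. If $f_i$ bounds the fans with witnesses in $B_i$, summing (6) over the selected cells gives $\mu(V)\le hf_i\eta$.

For almost every $x\in(A\cap B_i)\setminus V$, the error at any check of $D$ in $G=G_t(x)$ is

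$$
\frac1{\mu(G)}\int_G\big(1_D(x)-1_D(y)\big)\,d\mu(y)
=\mu(A\,|\,G)\big(1_D(x)-\mu(D\,|\,G\cap A)\big)+\rho,
$$

where $|\rho|\le1/h$. The factor $\mu(A\,|\,G)$ is within $1/h$ of the average of the $h$ indicators $1\{\mu(A\,|\,G)\ge j/h\}$, $j=1,\ldots,h$. Each indicator defines a subrule, which the $\mu(\cdot\,|\,A)$-forecast passes almost surely on $A$. Hence

$$
\limsup_T|S_T|/N_T\le2/h
$$

at almost every point of $(A\cap B_i)\setminus V$ with $N_T\to\infty$. Let $\eta\to0$, then $h\to\infty$, and take the union over $i$. The $\mu$-forecast passes the rule, and Lemma 5 applies.

(b) Suppose $x$ and $y$ clash infinitely often. Give each probability $1/2$, and check $H_t(y)$ at their clashes. For any forecast, $S_T(y)-S_T(x)=N_T(y)=N_T(x)$. So no forecast passes.

Now suppose there is no countable tame cover. Remove from $\Omega^\infty$ every cylinder that has such a cover. The remaining set $P$ is nonempty. If a cylinder $Q$ meets $P$, then $P\cap Q$ is not tame, since otherwise $Q$ would have been removed.

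We build a finitely branching tree of cylinders meeting $P$, with root $\Omega^\infty$. The nodes are treated one at a time, level by level. Consider a node $Q$ of depth $n\ge0$, and let $T$ be the last period used by earlier nodes. Choose $k\ge\max(2^{n+1},6T)$. Since $P\cap Q$ is not tame, there are dates $T<t_1<\cdots<t_k$ carrying one of the following:

1. clashes between two paths $x,y\in P\cap Q$;
2. a fan with witnesses $x_1,\ldots,x_k\in P\cap Q$ and some center $y$.

This node uses the periods $T+1,\ldots,t_k+1$. Its children are cylinders inside $Q$, around $x$ and $y$ in case 1, and around the witnesses in case 2. Each child has length at least $n+1$ and lies in a single cell of $\mathcal H_t$ for every $t\le t_k$.

Define $\mu$ by descending the tree at random. In case 1, choose each child with probability $1/2$. In case 2, choose each child with probability $1/(k+1)$; with the remaining probability, stop and let the path be $y$. If the descent never stops, the path is the intersection of its cylinders. This happens with positive probability.

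In the periods used by a node, the signal is 1 in period $T+1$ if the node is visited, and in period $t_j+1$ if the witness $x_j$ is then chosen. All other signals are 0. At date $t_j$, check $H_{t_j}(y)$ in $G_{t_j}(y)$, provided that the signal was 1 in period $T+1$ and has been 0 since.

In case 1, both children are checked $k$ times, in the same cells. Whatever the forecast, their error sums over these dates differ by $k$. For one of the two, therefore,

$$
\frac{|S_{t_k}|}{N_{t_k}}\ge\frac{k/2-T}{k+T}\ge\frac27.
$$

By the conditional Borel–Cantelli lemma, the forecast fails on almost every descent that meets case 1 infinitely often.

In case 2, the check at $t_j$ occurs only if $y$ or $x_j$ was chosen. So each child is checked exactly once in these periods, and the $\mu$-forecast has error $-1/2$. On an infinite descent that eventually meets only case 2, $S_T/N_T\to-1/2$. Thus the $\mu$-forecast is not calibrated, and $M^+$ is not sound.

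If $M$ never forgets, fans have length at most one, so only case 1 arises. Omit the signals and the proviso concerning them. The argument for case 1 is unchanged, and it applies to every forecast. ■

When the observed periods are fixed in advance, the countable decomposition adds nothing, and no recall assumption is needed.

**Corollary:** Suppose that at date $t$ the forecaster sees the states in a given set of periods $O_t\subset\{1,\ldots,t\}$, and is asked about the states in a given finite set of periods after $t$. Then $M^+$ is sound if and only if $M$ has finite width.

**Proof:** Sufficiency is Theorem 2. If $M^+$ is sound, then (T) holds by Theorem 3(b). By Baire's theorem some cylinder, of length $m$ say, is tame. Relabeling the states separately in each period preserves the structure, so all cylinders of length $m$ are tame. Hence all fans have bounded length.

If $x$ and $y$ clash at a date $t\ge m$, they still do after the first $m$ states of $x$ are replaced by those of $y$. So the number of clashes is bounded as well. By (F), the width is finite. ■

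## 6. Concluding Remarks

### The Size of the Constants

Theorem 1 exhibits a gap. With private signals allowed, the worst-case probability that a correct forecaster shows an average error of at least $1/2$ after $n$ or more checks either decays exponentially or is at least $1/(n+1)$ for every $n$.

The proof gives very poor constants. We do not know whether the exponent $c$ can always be taken of order $\varepsilon^2/w$, as the martingale case suggests.

### What Remains Uncharacterized

Without eventual recall, we have shown that finite width is sufficient for the soundness of $M^+$ and that (T) is necessary. Outside the setting of the Corollary, we have not closed the gap between them. Nor have we characterized the soundness of $M$ itself when the forecaster forgets and has no private signals.

Our conditions are also only sufficient for the equivalence of weak calibration and weak merging. These two notions ignore any set of dates of density zero, so their exact condition must be weaker.

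### Local Calibration

KLS discuss whether calibration can be defined at the realized path, and observe that a countable set of rules makes this possible. Theorem 2 shows that, under finite width, this local requirement can be met at all paths at once. The rules must be fixed before the forecast is chosen. A rule designed with knowledge of the forecast can still defeat it on some path, as it can under full monitoring.
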